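\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Stwo}{\Sigma_2^{\mathsf P}}
\newcommand{\NP}{\mathsf{NP}}

\title{Provable Limits of Clean Pool Design for Training Set Debugging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In training set debugging for linear regression, a debugger has the labels of a few points verified and then locates the bugs by $\ell_1$-minimization. Zhang, Zhu, and Loh choose this clean pool by solving a minimax mixed integer linear program (MILP). With $n$ points and $p$ features, verifying $p$ labels always suffices. We first show that this trivial strategy is essentially the best approximation available, even to an algorithm that solves ordinary MILPs for free, unless the polynomial hierarchy collapses. For every $\epsilon>0$, it is $\Stwo$-hard to tell designs on which $p^\epsilon$ clean points withstand $n^{1-\epsilon}$ bugs from designs on which no $p^{1-\epsilon}$ clean points withstand $n^\epsilon$ bugs. We then prove the same gap in pool size for a debugger with an unrestricted decoder. Finally, we show that a margin removes the barrier: if some $m$ points satisfy the nullspace condition with margin $\delta$, then polynomially many single-level MILPs find a successful pool of size $O(m^2\delta^{-2}\log n)$.

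\medskip\noindent\textbf{Keywords:} Outlier Detection $\cdot$ Nullspace Property $\cdot$ Bilevel Optimization $\cdot$ Hardness of Approximation
\end{abstract}

\section{Introduction}

Checking a label usually costs far more than collecting it. Suppose a laboratory fits a linear model to assay results supplied by contractors, a few of whom may have falsified their numbers. It can afford to repeat only a handful of assays, and the contractors know how it decides which ones. Which should it repeat? Building on the use of trusted items in~\cite{zzw}, Zhang, Zhu, and Loh~\cite{zzl} model this question as a game between a debugger and a bug generator. They characterize the winning clean pools by a nullspace condition and express the search for one as a minimax MILP. Their experiments solve it by trying every pool, with a single-level MILP for each. For larger instances they point to bilevel solvers~\cite{trs,za}, and they leave the performance of such methods open. In this paper, we determine how far the search can be improved in the worst case.

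Our \emph{first contribution} is a lower bound that matches the trivial upper bound. Any $p$ linearly independent points form a winning pool, so the smallest pool can be approximated within a factor of $p$. We prove that approximation within $p^{1-\epsilon}$ is hard for $\Stwo$, the second level of the polynomial hierarchy. This remains true if the algorithm only has to withstand an $n^{-(1-\epsilon)}$ fraction of the bugs. The closest earlier result is due to Tillmann and Pfetsch~\cite{tp}, who showed that computing nullspace constants is NP-hard. It concerns testing one pool, and so it does not restrict algorithms that call a MILP solver. The same is true of the NP-hardness of choosing which data to verify for a database query~\cite{sa}. Exact $\Stwo$-hardness is known for general bilevel programs and for many interdiction problems~\cite{jer,cclw,gw}, but we know of no such result for pool design, exact or approximate.

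Our gap amplification follows Umans~\cite{umans} and Ta-Shma, Umans, and Zuckerman~\cite{tuz}, who obtained near-linear inapproximability at the second level for problems about Boolean circuits and formulas. What is new is the passage to a design matrix. The debugger may query \emph{any} row, including the rows that implement the reduction. The construction has to survive almost as many such queries as it has columns.

Our \emph{second contribution} shows that changing the decoder does not avoid the difficulty. We prove the same $p^{1-\epsilon}$ hardness for the smallest pool that makes the bugs identifiable at all. The proof combines the Vandermonde encoding of subset sums used by Khachiyan~\cite{kha} and Vardy~\cite{vardy} with an inclusion--exclusion count.

Our \emph{third contribution} is an algorithm for a case that escapes the lower bound. If a pool of size $m$ satisfies the nullspace condition with a constant margin, we find a winning pool of size $O(m^2\log n)$ using only single-level MILPs. The algorithm adapts the sampled halving method of Bshouty et al.~\cite{bcgkt}. Maurey's empirical method~\cite{pisier} makes the size of its output independent of both $p$ and the number of bugs.

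Section~\ref{sec:form} sets up the game. Sections~\ref{sec:hard} and~\ref{sec:ideal} give the two lower bounds, Section~\ref{sec:margin} gives the algorithm, and Section~\ref{sec:conc} lists open questions. All proofs are in the appendices.

\textbf{Notation:} Throughout, $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The rows of $X$ indexed by $D$ form the matrix $X_D$, and $u_K$ is the restriction of a vector $u$ to $K$. The number of nonzero entries of $u$ is $\|u\|_0$.

\section{PROBLEM FORMULATION}\label{sec:form}

We use the noiseless game of~\cite[Section 5]{zzl}. The design $X\in\mathbb Z^{n\times p}$ has rank $p$. The debugger announces a pool $D\subseteq[n]$. The bug generator then picks $\gamma^*$ with $\|\gamma^*\|_0\le t$, and the debugger observes
\[
y=X\beta^*+\gamma^*,\qquad \tilde y=X_D\beta^*.
\]
It estimates the bugs by solving
\begin{equation}\label{eq:l1}
\min_{\beta,\gamma}\ \|\gamma\|_1\quad\text{subject to}\quad y=X\beta+\gamma,\quad \tilde y=X_D\beta .
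\end{equation}
Let $V$ be the column space of $X$, and let $V_D=\{Xv: X_Dv=0\}$. A vector $\gamma$ is consistent with the observations exactly when $\gamma-\gamma^*\in V_D$.

\begin{definition}
A nonzero $u\in V$ is a \textbf{$t$-attack} if $\|u_K\|_1\ge\|u_{K^c}\|_1$ for some $K$ with $|K|\le t$. A pool $D$ \textbf{withstands $t$ bugs} if $V_D$ contains no $t$-attack. The smallest size of such a pool is $m_1(X,t)$.
\end{definition}

This is the nullspace condition of~\cite[Section 5.1]{zzl}. It holds if and only if every admissible $\gamma^*$ is the unique optimum of~\eqref{eq:l1}; see also~\cite{cdd}. The minimax MILP of~\cite{zzl} searches for a pool of a given size that satisfies it.

\begin{definition}
A pool $D$ \textbf{identifies $t$ bugs} if every nonzero $u\in V_D$ has $\|u\|_0>2t$. The smallest size of such a pool is $m_0(X,t)$.
\end{definition}

This is exactly the condition under which some decoder always recovers $\supp(\gamma^*)$. If it holds, the observations determine $\gamma^*$. If it fails, a violating $u$ is the difference of two admissible bug vectors with disjoint supports. Clearly $m_0(X,t)\le m_1(X,t)\le p$.

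\paragraph{Goal:} We ask how well $m_1$ and $m_0$ can be approximated by a polynomial-time algorithm with a \emph{MILP oracle}, which solves any single-level MILP in one step. Since MILP feasibility is NP-complete, this is the same as an $\NP$ oracle.

The oracle can test any given pool. Indeed, $V_D$ contains a $t$-attack if and only if, for some $K$ with $|K|\le t$ and some signs $s_i$, the linear program
\begin{equation}\label{eq:test}
u\in V_D,\qquad \sum_{i\in K}s_iu_i=1,\qquad \|u_{K^c}\|_1\le1
\end{equation}
is feasible. So the oracle can also return an attack of polynomial bit length. Likewise, a failure to identify $t$ bugs is certified by a support and a rank computation. Hence deciding $m_1(X,t)\le m$ and deciding $m_0(X,t)\le m$ both lie in $\Stwo=\NP^{\NP}$. All hardness statements below use deterministic polynomial-time many-one reductions.

\section{HARDNESS OF SECOND POOL DESIGN}\label{sec:hard}

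\subsection{Main Result}

\begin{theorem}[Hardness for the $\ell_1$ debugger]\label{thm:main}
Fix $\epsilon\in(0,\frac12)$. Given $X$, it is $\Stwo$-hard to distinguish between the following cases:
\begin{itemize}
\item[\textup{(Y)}] Some pool of at most $p^\epsilon$ points withstands $n^{1-\epsilon}$ bugs.
\item[\textup{(N)}] No pool of at most $p^{1-\epsilon}$ points withstands $n^{\epsilon}$ bugs.
\end{itemize}
This holds even when $n$ and the entries of $X$ are bounded by a polynomial in $p$. In particular, deciding whether $m_1(X,t)\le m$ is $\Stwo$-complete.
\end{theorem}

\begin{corollary}\label{cor:oracle}
Fix $\epsilon\in(0,1)$. Suppose a randomized polynomial-time algorithm with a MILP oracle, on every input $(X,t)$, outputs with probability at least $\frac23$ a pool of size at most $p^{1-\epsilon}\max\{1,m_1(X,t)\}$ that withstands $\lceil t/n^{1-\epsilon}\rceil$ bugs. Then the polynomial hierarchy collapses.
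\end{corollary}

The corollary covers efficiently constructible single-level reformulations of the minimax MILP. It also covers cutting-plane and decomposition methods that stop after polynomially many subproblems of polynomial size.

\begin{remark}
The theorem leaves little room for improvement. Pools of constant size can be enumerated and tested with the oracle. For constant $t$, the programs~\eqref{eq:test} can be enumerated, so the design problem lies in $\NP$. Deciding whether $m_1(X,t)<p$ also lies in $\NP$, since a pool of rank $p-1$ leaves only one direction to test.
\end{remark}

\subsection{Reduction via Blocking Problems}

Both lower bounds pass through the following combinatorial problem.

\begin{definition}
Let $r,N\ge2$. An \textbf{$r$-system} on $N$ variables consists of
\begin{itemize}
\item an integer matrix $E$ with $N$ columns, at most $N$ rows, and entries in $[-N,N]$; and
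\item a family $\mathcal F$ of nonempty \textbf{forbidden} subsets of $[N]$, each of size at most $r$.
\end{itemize}
A \textbf{solution} is a nonzero $\sigma\in\{0,1\}^N$ such that $E\sigma=0$ and $\supp(\sigma)$ contains no forbidden set. The \textbf{blocking number} $\tau$ is the smallest size of a subset of $[N]$ that meets the support of every solution. The system has \textbf{weight} $w$ if every solution has exactly $w$ ones.
\end{definition}

\begin{proposition}\label{prop:system}
For every $\epsilon\in(0,\frac12)$ there is a constant $r$ such that it is $\Stwo$-hard to distinguish $\tau\le N^\epsilon$ from $\tau>N^{1-\epsilon}$, for $r$-systems given together with a weight $w\in[1,N/2]$.
\end{proposition}

To see the difficulty, think of a solution as the transcript of a computation. If each wire had its own variable, blocking a single variable could destroy every transcript. Giving each wire enough private copies would square the number of variables. Instead, we let the wires share one memory. A wire is stored together with its name, in any slot that has not been blocked. The constraints must then be imposed on every choice of slots. This multiplies the number of constraints, but constraints will cost rows of $X$ and no columns.

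\begin{proposition}\label{prop:l1}
Fix $r\ge2$ and $\epsilon\in(0,\frac12)$. From an $r$-system, one can compute in time polynomial in $N$ a design $X$ with $p=N$ and polynomially bounded entries such that:
\begin{itemize}
\item[(a)] some pool of size $\tau$ withstands $n^{1-\epsilon}$ bugs;
\item[(b)] for every pool $D$ with $|D|<\tau/r$, there are $u\in V_D$ and $K$ with $|K|\le n^\epsilon$ and $\|u_K\|_1>\|u_{K^c}\|_1$.
\end{itemize}
\end{proposition}

The proof writes the conditions defining a solution as a difference of two $\ell_1$-norms. Every row either vanishes on all solutions or involves at most $r$ variables, so no single query can do much damage.

\begin{remark}
The strict inequality in (b) also defeats the weighted Lasso that~\cite{zzl} uses for noisy data, which minimizes $\frac1{2n}\|y-X\beta-\gamma\|_2^2+\frac\eta{2|D|}\|\tilde y-X_D\beta\|_2^2+\lambda\|\gamma\|_1$. Write $u=Xv$, and let $\gamma^*$ have the signs of $u$ on $K$ and vanish elsewhere. If $\gamma$ has the signs of $\gamma^*$, then moving to $(\beta+hv,\gamma-hu)$ for small $h>0$ preserves both squared losses and decreases $\|\gamma\|_1$. So in the instances of case (N) that we construct, signed support recovery fails for every $\eta,\lambda>0$ and every noise vector, however large the bugs are.
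\end{remark}

\section{UNRESTRICTED DECODERS}\label{sec:ideal}

One might hope that Theorem~\ref{thm:main} reflects only a weakness of $\ell_1$-minimization. The next result shows that the best possible decoder faces the same gap in pool size, on a different family of designs.

\begin{theorem}[Hardness for identification]\label{thm:ideal}
Fix $\epsilon\in(0,\frac12)$. Given $(X,t)$, it is $\Stwo$-hard to distinguish $m_0(X,t)\le p^\epsilon$ from $m_0(X,t)>p^{1-\epsilon}$. In particular, deciding whether $m_0(X,t)\le m$ is $\Stwo$-complete.
\end{theorem}

It follows from Proposition~\ref{prop:system} and a second embedding.

\begin{proposition}\label{prop:l0}
Fix $r\ge2$. From an $r$-system of weight $w\in[1,N/2]$, one can compute in time polynomial in $N$ a pair $(X,t)$ with $N\le p\le 2N$ and $\tau/r\le m_0(X,t)\le\tau$.
\end{proposition}

\begin{remark}
Here the number of bugs has to be large. With the oracle, one can repeatedly find a nonzero $u\in V_D$ with $\|u\|_0\le2t$ and add its support to $D$. These supports are disjoint, and every pool that identifies $t$ bugs meets each of them. This gives a $2t$-approximation of $m_0$.
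\end{remark}

\section{STRATEGY FOR POOLS WITH A MARGIN}\label{sec:margin}

In case (Y) of Theorem~\ref{thm:main}, the small pool tolerates many more bugs than case (N) requires. However, it may satisfy the nullspace inequality only narrowly. We now show that slack in this inequality is what makes the search easier.

\begin{definition}
For $\delta\in(0,\frac12]$, a pool $D$ has \textbf{margin} $\delta$ against $t$ bugs if $\|u_K\|_1\le(\frac12-\delta)\|u\|_1$ for all $u\in V_D$ and all $K$ with $|K|\le t$.
\end{definition}

Let $f_D(u)=\min_{u'\in V_D}\|u-u'\|_1$, which a linear program computes. Every normalized attack is at distance at least $\delta$ from $V_D$ when $D$ has margin $\delta$. Algorithm~\ref{alg} keeps the candidate pools that pass this test for all attacks seen so far, and it tries the union of a random sample of them. We identify a tuple in $[n]^m$ with the set of its entries.

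\begin{algorithm}[h]
\caption{Pool design by sampled halving}\label{alg}
\textbf{Input:} $X$, $t$, $m\in[n]$, rational $\delta$
\begin{algorithmic}[1]
\State $U=\emptyset$, \ $k=\lceil320m/\delta^2\rceil$, \ $R=\lceil3(k+8)\log(2n)\rceil$.
\For{$\lfloor m\log_2n\rfloor+1$ rounds}
\State Let $\mathcal D=\{D\in[n]^m: f_D(u)\ge\delta\text{ for all }u\in U\}$.
\State Use the oracle to draw $D_1,\dots,D_R$ independently and uniformly from $\mathcal D$. Let $\widehat D=\bigcup_iD_i$.
\State If $V_{\widehat D}$ contains no $t$-attack, \Return $\widehat D$.
\State Otherwise, add to $U$ a $t$-attack $u\in V_{\widehat D}$, scaled so that $\|u\|_1=1$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Design under a margin]\label{thm:margin}
Suppose some pool of at most $m$ points has margin $\delta$ against $t$ bugs. With a MILP oracle, Algorithm~\ref{alg} runs in time polynomial in the input length and $1/\delta$. With probability at least $\frac23$, it returns a pool of size $O(m^2\delta^{-2}\log n)$ that withstands $t$ bugs.
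\end{theorem}

For a constant margin, a pool of size $p^\epsilon$ thus leads to a pool of size $O(p^{2\epsilon}\log n)$. So for $\epsilon<\frac13$, Theorem~\ref{thm:main} cannot be strengthened to have a constant margin in case (Y), unless the hierarchy collapses.

\section{CONCLUSION}\label{sec:conc}

We have shown that the minimax structure in the debugger of Zhang, Zhu, and Loh cannot be removed, even approximately, unless the polynomial hierarchy collapses. In the worst case, an algorithm with a MILP solver cannot improve on the trivial approximation factor by any power of $p$, under either $\ell_1$ or unrestricted decoding. A margin in the nullspace condition does allow a much better guarantee.

Several questions remain. First, we do not know whether the quadratic dependence on $m$ in Theorem~\ref{thm:margin} is necessary. Second, our lower bounds concern pools that are fixed in advance and known to the bug generator, and they do not cover secret or adaptive pools. Third, they do not cover debuggers that may synthesize new covariates. Finally, it would be interesting to obtain both lower bounds on a single family of designs.

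\appendix

\section{Appendix for Section~\ref{sec:hard}}

\subsection{Proof of Proposition~\ref{prop:system}}

We reduce from the following $\Stwo$-complete problem~\cite{stock}: given a circuit $\varphi(a,b)$ with $a,b\in\{0,1\}^s$, decide whether some $a$ satisfies $\varphi(a,b)=1$ for all $b$. By adding unused inputs, we may assume that $\varphi$ has at most $s$ gates and that $s$ is large. Let $\alpha=\epsilon/10$. We use the following expanders.

\begin{lemma}[Guruswami, Umans, and Vadhan~{\cite[Theorem 1.3]{guv}}]\label{lem:guv}
Fix $\alpha>0$. For all $2\le k\le N_0$, there is a bipartite graph with $N_0$ left vertices, left degree $\ell=O((\log N_0\log k)^{1+1/\alpha})$, and at most $\ell^2k^{1+\alpha}$ right vertices, in which every set $S$ of at most $k$ left vertices has at least $\frac34\ell|S|$ neighbors. The neighbors of a left vertex are computable in time polynomial in $\log N_0$.
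\end{lemma}

Let $\mathcal T$ be the binary tree of strings of length at most $s$, and let $k\le2^s$ be an even integer to be chosen later. Below, $C$ is a sufficiently large constant that depends on $\alpha$ but not on $k$. Apply Lemma~\ref{lem:guv} with left side $\mathcal T$, and replace each right vertex by four copies. This gives efficiently computable sets $\Gamma(x)\subseteq[M_0]$, for $x\in\mathcal T$, with
\begin{equation}\label{eq:exp}
|\Gamma(x)|\le s^C,\qquad M_0\le s^Ck^{1+\alpha},\qquad \Big|\bigcup_{x\in S}\Gamma(x)\Big|\ge3|S|\quad\text{whenever }|S|\le k.
\end{equation}

\paragraph{Step 1: Certificates.}
This step is a version of the argument of Umans~\cite{umans}. Identify $\{0,1\}^s$ with the integers in $[0,2^s)$, and let $I(x)$ be the interval of strings that extend $x$. A \emph{certificate} consists of integers $0=z_0\le z_1\le\dots\le z_k=2^s$ and triples $(x_i,b_i,j_i)\in\mathcal T\times\{0,1\}^s\times\{0,\dots,M_0\}$, such that each $i\in[k]$ satisfies one of the following:
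\begin{itemize}
\item[(i)] $z_{i-1}=z_i$ and $j_i=0$;
\item[(ii)] $[z_{i-1},z_i)=I(x_i)$, $|x_i|=s$, $\varphi(x_i,b_i)=0$, and $j_i=0$;
\item[(iii)] $[z_{i-1},z_i)=I(x_i)$ and $j_i\in\Gamma(x_i)$.
\end{itemize}
We call the nonzero $j_i$ the \emph{pointers} of the certificate.

\begin{lemma}\label{lem:cert}
For a yes-instance, some $Z^*\subseteq[M_0]$ with $|Z^*|\le(s+1)s^C$ contains a pointer of every certificate. For a no-instance and any set $Z$ with $|Z|\le k/2$, some certificate has pointers that are distinct and lie outside $Z$.
\end{lemma}

\begin{proof}
Suppose $\varphi(a,b)=1$ for all $b$. Let $Z^*$ be the union of $\Gamma(x)$ over the prefixes $x$ of $a$. In any certificate, the interval containing $a$ cannot be of type (i) or (ii). So it is of type (iii), and its pointer lies in $Z^*$.

For a no-instance, set $W=Z$ and explore $\mathcal T$ depth-first from the root, from left to right. At a node $x$ with $\Gamma(x)\not\subseteq W$, pick $j\in\Gamma(x)\setminus W$, add $j$ to $W$, and make $x$ a leaf of type (iii) with pointer $j$. If $\Gamma(x)\subseteq W$, call $x$ \emph{covered}. At a covered node with $|x|<s$, explore both children. At a covered node with $|x|=s$, choose $b$ with $\varphi(x,b)=0$ and make $x$ a leaf of type (ii).

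Suppose the number of covered nodes reaches $c=k/2$. Every visited node is the root or a child of an earlier covered node. So at that moment at most $2c-1$ nodes have been visited, and at most $c-1$ pointers have been chosen. Then~\eqref{eq:exp} gives $3c\le|W|\le2c-1$, a contradiction. Hence fewer than $k/2$ nodes are covered, and there are at most $k$ leaves. Their intervals partition $[0,2^s)$ in order. Padding with entries of type (i) gives the certificate.
\end{proof}

\paragraph{Step 2: Cells.}
Each entry of a certificate can be checked by a fan-in-two circuit of size polynomial in $s$. Introduce one \emph{cell} for each wire of the resulting circuit, including its inputs. Also introduce cells for the partial results $j\mapsto2j+\text{bit}$ obtained when each $j_i$ is evaluated from its binary digits. The last of these holds $j_i$, and we call it a \emph{pointer cell}. We obtain $J\le ks^C$ cells with values in $\{0,\dots,M_0\}$, and constraints on at most three cells each. The satisfying assignments describe exactly the certificates.

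\paragraph{Step 3: Slots.}
Let $M=M_0+J+k$, $q=\lceil M^\alpha\rceil$, and $d=1+\lceil2/\alpha\rceil$. A \emph{record} is a pair consisting of a cell and a value. There are at most $M^2\le q^{d-1}$ records. Encode them injectively as words in $[q]^d$, with first letter $1$ for records of the first cell and first letter $2$ for all other records.

The system has $N=Mdq$ variables $\sigma_{j,h,c}$, for $j\in[M]$, $h\in[d]$, and $c\in[q]$. Such a variable states that letter $h$ in \emph{slot} $j$ equals $c$. The equations are
\begin{align}
\sum_c\sigma_{j,h,c}&=\sum_c\sigma_{j,1,c}\qquad(j\in[M],\ 2\le h\le d),\label{eq:slot}\\
\sum_{j,c}\sigma_{j,1,c}&=J\sum_j\sigma_{j,1,1}.\label{eq:count}
\end{align}
We forbid every pair $\{\sigma_{j,h,c},\sigma_{j,h,c'}\}$ with $c\ne c'$. Together with~\eqref{eq:slot}, this makes each slot either empty or the holder of one word, which is described by $d$ variables. We also forbid every set of variables that describes one of the following:
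\begin{itemize}
\item a slot holding a word that is not a record;
\item a slot $j$ holding a record of a pointer cell whose value is neither $0$ nor $j$;
\item two slots holding records of the same cell;
\item at most three slots holding records that together violate a constraint.
\end{itemize}
All forbidden sets have size at most $r=3d$, and they can be listed in time polynomial in $N$.

In a solution, some slot is nonempty, so both sides of~\eqref{eq:count} are positive. At most one slot holds the first cell, so exactly $J$ slots are nonempty. They hold distinct cells, so every cell appears. Thus a solution is a satisfying assignment together with a placement of the cells in distinct slots, in which each pointer cell with a nonzero value sits in the slot that it names. Conversely, every such placement is a solution. The system has weight $w=Jd\le N/2$.

\paragraph{Step 4: The gap.}
For a yes-instance, the variables $\sigma_{j,1,c}$ with $j\in Z^*$ meet every solution, so $\tau\le(s+1)s^Cq$.

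For a no-instance, take any $k/2$ variables, and let $Z$ be the set of slots to which they belong. Use the certificate from Lemma~\ref{lem:cert}. Place its nonzero pointer cells in the slots they name, which are distinct and outside $Z$. Since $M-|Z|\ge J$, the other cells also fit outside $Z$. Hence $\tau>k/2$.

Finally, take $k=2s^{\lceil(C+2)/\alpha\rceil}$. For large $s$, we have $k\le M\le k^{1+2\alpha}$ and $k\le N\le k^{1+4\alpha}$. In a yes-instance, $\tau\le k^{3\alpha}\le N^\epsilon$. In a no-instance, $\tau>\frac12N^{1-4\alpha}\ge N^{1-\epsilon}$. The reduction runs in time polynomial in $s$. \qed

\subsection{Proof of Proposition~\ref{prop:l1}}

We use two identities for real $a$ and $b$:
\begin{align*}
\chi(a,b)&:=2|a|+2|b|+2|a-b|-|2a-b|-|a-2b|-|a+b|=2\min\{|a|,|b|,|a-b|\},\\
\psi(a,b)&:=|a+b|+|a-b|-2|b|=2(|a|-|b|)_+.
\end{align*}
For the first, symmetry lets us assume $a\ge|b|$. The expression then equals $2|b|$ when $b\le a/2$, and $2(a-b)$ when $b\ge a/2$. The second follows from $|a+b|+|a-b|=2\max\{|a|,|b|\}$.

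Choose an element $i_F$ of each forbidden set $F$. For $v\in\real^N$, define
\[
\Phi(v)=\|Ev\|_1+\sum_{i<j}\chi(v_i,v_j)+\sum_{F\in\mathcal F}\psi\Big(v_{i_F},\ \sum_{i\in F}(v_i-v_{i_F})\Big).
\]
Each summand is nonnegative. Expanding $\chi$ and $\psi$ and sorting the absolute values by their signs, we can write
\[
\Phi(v)=\|Bv\|_1-\|Av\|_1
\]
for integer matrices $A$ and $B$. Every row of $A$ or $B$ is either a row of $E$ or involves at most $r$ variables. For each $i$, the form $2v_i$ is a row of $B$. Let $H\ge2r$ be an integer, polynomial in $N$, that bounds the number of rows of each matrix and the $\ell_1$-norm of each row.

\begin{lemma}\label{lem:phi}
Every solution $\sigma$ satisfies $\Phi(\sigma)=0$. If $\|v\|_\infty=1$ and $\Phi(v)<\kappa:=\frac1{4H}$, then $\supp(v)$ contains the support of a solution.
\end{lemma}

\begin{proof}
For a solution, $E\sigma=0$, and $\chi$ vanishes on $\{0,1\}^2$. The term for $F$ vanishes if $\sigma_{i_F}=0$. If $\sigma_{i_F}=1$, some other element of $F$ has $\sigma_i=0$. The second argument of $\psi$ is then at most $-1$, so the term again vanishes.

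For the second claim, $\Phi$ is even, so we may assume $v_{i^*}=1$ for some $i^*$. For $i\ne i^*$,
\[
2\min\{|v_i|,|1-v_i|\}=\chi(1,v_i)<\kappa.
\]
Rounding $v$ therefore gives a nonzero $\sigma\in\{0,1\}^N$ with $\|v-\sigma\|_\infty<\kappa/2$ and $\supp(\sigma)\subseteq\supp(v)$. The integer vector $E\sigma$ satisfies $\|E\sigma\|_\infty\le\kappa+H\kappa/2<1$, so it is zero. Suppose $\supp(\sigma)$ contained a forbidden set $F$. Then the term for $F$ would be at least $2(1-\kappa/2-r\kappa)>1$, contradicting $\Phi(v)<\kappa$. So $\sigma$ is a solution.
\end{proof}

Let $L=(21H^3)^{\lceil1/\epsilon\rceil}$. The design $X$ consists of the rows of $(L+1)A$, followed by $L$ copies of $B$. It has rank $p=N$, and $L\le n\le2HL$.

\paragraph{Part (a).}
Let $Z$ be a set of $\tau$ variables that meets every solution. Let $D$ contain one copy of the row $2v_i$ for each $i\in Z$. Take a nonzero $u=Xv\in V_D$, scaled so that $\|v\|_\infty=1$. Since $v$ vanishes on $Z$, Lemma~\ref{lem:phi} gives $\Phi(v)\ge\frac1{4H}$. For any $K$ with $|K|\le n^{1-\epsilon}$, we have $\|u_K\|_1\le(L+1)\|Av\|_1+|K|\,\|Bv\|_\infty$. Therefore
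\begin{align*}
\|u_K\|_1-\|u_{K^c}\|_1=2\|u_K\|_1-\|u\|_1
&\le\|Av\|_1+2|K|\,\|Bv\|_\infty-L\Phi(v)\\
&\le H^2+4H^2L^{1-\epsilon}-\frac L{4H}<0,
\end{align*}
because $L^\epsilon>20H^3$. So $D$ withstands $n^{1-\epsilon}$ bugs.

\paragraph{Part (b).}
Let $|D|<\tau/r$. The rows in $D$ that do not come from $E$ involve fewer than $\tau$ variables in total, so some solution $\sigma$ vanishes on all of those variables. Since also $E\sigma=0$, we have $u=X\sigma\in V_D$. Let $K$ index the rows of $(L+1)A$, so that $|K|\le H\le n^\epsilon$. By Lemma~\ref{lem:phi}, $\|A\sigma\|_1=\|B\sigma\|_1>0$. Hence
\[
\|u_K\|_1=(L+1)\|A\sigma\|_1>L\|B\sigma\|_1=\|u_{K^c}\|_1.
\]
This proves (b). \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:oracle}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:system} with $\epsilon/2$, and then Proposition~\ref{prop:l1} with $\epsilon$. If $\tau\le N^{\epsilon/2}$, part (a) gives case (Y). If $\tau>N^{1-\epsilon/2}$, then $\tau/r>p^{1-\epsilon}$ for large $N$, and part (b) gives case (N). Membership of the decision problem in $\Stwo$ was shown in Section~\ref{sec:form}.
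\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Take an instance of Theorem~\ref{thm:main} with parameter $\epsilon/3$, and run the algorithm with $t=\lfloor n^{1-\epsilon/3}\rfloor$. Accept if its output has size at most $p^{1-\epsilon/3}$ and withstands $n^{\epsilon/3}$ bugs, which the oracle can check. For large $n$, we accept in case (Y) with probability at least $\frac23$. We never accept in case (N). Thus $\Stwo\subseteq\mathsf{RP}^{\NP}\subseteq\mathsf P^{\NP}/\mathrm{poly}$. The Karp--Lipton theorem~\cite{kl}, relativized to an $\NP$ oracle, then collapses the hierarchy to its third level.
\end{proof}

\section{Appendix for Section~\ref{sec:ideal}}

\subsection{Proof of Proposition~\ref{prop:l0}}

\paragraph{Step 1: Encoding the equations.}
Let $\Lambda=2N^2+1$. For $i\in[N]$, define
\[
\theta_i=\Lambda^i+\sum_eE_{e,i}\Lambda^{N+e},\qquad \theta_{N+i}=-\Lambda^i,
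\]
where $e$ ranges over the rows of $E$. An integer combination of distinct powers of $\Lambda$, with coefficients smaller than $\Lambda$ in absolute value, vanishes only if all its coefficients vanish. Hence the $2N$ numbers $\theta_i$ are distinct. For the same reason, if $(\sigma,\sigma')\in\{0,1\}^{2N}$ is the indicator vector of a set $S$, then
\begin{equation}\label{eq:sum}
\sum_{i\in S}\theta_i=0\quad\Longleftrightarrow\quad \sigma=\sigma'\ \text{ and }\ E\sigma=0.
\end{equation}

Let $g=2w$, and define
\[
\mathcal C=\Big\{c\in\real^{2N}:\ \sum_ic_i\theta_i^{\,j}=0\ \text{ for }j=0,1,\dots,g-2\text{ and for }j=g\Big\}.
\]
Its dimension $p$ satisfies $N\le 2N-g\le p\le2N$. The first $g-1$ equations form a Vandermonde system. So every nonzero $c\in\mathcal C$ has at least $g$ nonzero entries. On a set $S$ of size $g$, the solutions of those equations are the multiples of
\begin{equation}\label{eq:word}
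c_i=\prod_{j\in S\setminus\{i\}}(\theta_i-\theta_j)^{-1},\qquad i\in S.
\end{equation}
For this vector, $\sum_ic_i\theta_i^g$ is the divided difference of the polynomial $z^g$ at the $g$ nodes, which equals $\sum_{i\in S}\theta_i$. By~\eqref{eq:sum}, the vectors of $\mathcal C$ with exactly $g$ nonzero entries therefore correspond, up to scaling, to the vectors $\sigma\in\{0,1\}^N$ with $w$ ones and $E\sigma=0$. We write $c^\sigma$ for the vector~\eqref{eq:word} that corresponds to $\sigma$. Its support is $\{i,N+i:\sigma_i=1\}$.

\paragraph{Step 2: Counting forbidden sets.}
Let $\Omega=2\max_i|\theta_i|$ and $Q=3\Omega^g$. For each nonempty $G\subseteq[N]$ with $|G|\le r$, define the linear form $\lambda_G(c)=\sum_{i\in G}Q^ic_i$. The nonzero entries of $c^\sigma$ have absolute values in $[\Omega^{-g},1]$. So the last nonzero term of $\lambda_G(c^\sigma)$ is larger in absolute value than the sum of the others. Consequently,
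\[
\lambda_G(c^\sigma)\ne0\quad\Longleftrightarrow\quad G\cap\supp(\sigma)\ne\emptyset.
\]
List each form $\lambda_G$ with multiplicity
\[
\mu_G=|\mathcal F|+(-1)^{|G|+1}\,\big|\{F\in\mathcal F:G\subseteq F\}\big|\ge0.
\]
For a nonempty set $F$, inclusion--exclusion gives
\[
\sum_{\emptyset\ne G\subseteq F}(-1)^{|G|+1}\,\mathbf 1\{G\cap\supp(\sigma)\ne\emptyset\}=\mathbf 1\{F\subseteq\supp(\sigma)\}.
\]
Hence the number of listed forms that are nonzero at $c^\sigma$ is $t_0+\nu(\sigma)$, where $\nu(\sigma)$ counts the forbidden sets contained in $\supp(\sigma)$, and
\[
t_0=|\mathcal F|\sum_{j=1}^r\bigg[\binom Nj-\binom{N-w}j\bigg]
\]
does not depend on $\sigma$.

\paragraph{Step 3: The design.}
Add each of the $2N$ coordinate forms $c_i$ to the list with multiplicity $t_0+1$, and set $t=g(t_0+1)+t_0$. If $c\in\mathcal C$ has more than $g$ nonzero entries, then more than $t$ forms are nonzero at $c$. At $c^\sigma$, exactly $t+\nu(\sigma)$ forms are nonzero.

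Now double the list, and express every form in an integer basis of $\mathcal C$. The resulting rows make up $X$, which has rank $p$, polynomially many rows, and entries of polynomial bit length. Every solution has $w$ ones. So the nonzero $u\in V$ with $\|u\|_0\le2t$ are exactly the images of the nonzero multiples of $c^\sigma$, where $\sigma$ is a solution.

If $Z$ meets every solution, then the rows $c_i$ for $i\in Z$ form a pool that identifies $t$ bugs. So $m_0(X,t)\le\tau$. Conversely, each row involves $c_i$ or $c_{N+i}$ for at most $r$ indices $i\in[N]$. If $|D|<\tau/r$, some solution $\sigma$ avoids all the indices involved in $D$, and the image of $c^\sigma$ lies in $V_D$. So $m_0(X,t)\ge\tau/r$. \qed

\subsection{Proof of Theorem~\ref{thm:ideal}}

Apply Proposition~\ref{prop:system} with $\epsilon/2$, and then Proposition~\ref{prop:l0}. In one case, $m_0(X,t)\le N^{\epsilon/2}\le p^\epsilon$. In the other, $m_0(X,t)>N^{1-\epsilon/2}/r\ge p^{1-\epsilon}$ for large $N$. Membership in $\Stwo$ was shown in Section~\ref{sec:form}. \qed

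\section{Appendix for Section~\ref{sec:margin}}

We first prove two lemmas. The parameters $k$ and $R$ are those of Algorithm~\ref{alg}.

\begin{lemma}\label{lem:far}
If $D$ has margin $\delta$ against $t$ bugs, then $f_D(u)\ge\delta$ for every $t$-attack $u$ with $\|u\|_1=1$.
\end{lemma}

\begin{proof}
Choose $K$ with $|K|\le t$ such that the function $h(z)=\|z_K\|_1-\frac12\|z\|_1$ satisfies $h(u)\ge0$. This function is $\frac12$-Lipschitz in $\ell_1$. For $u'\in V_D$ at distance $\rho$ from $u$, we get
\[
-\rho/2\le h(u')\le-\delta\|u'\|_1\le-\delta(1-\rho).
\]
Thus $\rho\ge\delta/(\frac12+\delta)\ge\delta$.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $D_1,\dots,D_R$ be independent draws from a distribution $\pi$ on $[n]^m$. With probability at least $1-(2n)^{-8}$, every $u\in V$ with $\|u\|_1=1$ that vanishes on $\bigcup_iD_i$ satisfies $\pi\{D:f_D(u)\ge\delta\}\le\frac12$.
\end{lemma}

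\begin{proof}
For each $D$, the function $f_D$ is the quotient norm on $V/V_D$, a space of dimension at most $m$. The unit ball of its dual has a $\frac12$-net of at most $5^m$ points. By the Hahn--Banach theorem, each net point is represented on $V$ by a vector in $[-1,1]^n$. Let $\mathcal Z_D$ be the set of these vectors, and define $g_D(x)=\max_{z\in\mathcal Z_D}|\langle z,x\rangle|$ for $x\in\real^n$. Then
\begin{equation}\label{eq:net}
\tfrac12f_D(u)\le g_D(u)\le f_D(u)\qquad\text{for all }u\in V.
\end{equation}

Let $\mathcal N$ be the set of averages of $k$ signed coordinate vectors, so that $|\mathcal N|\le(2n)^k$. For $x\in\mathcal N$, let $\mathcal E_x=\{D:g_D(x)\ge\delta/4\}$. Let $\hat\pi$ be the empirical distribution of $D_1,\dots,D_R$. By Hoeffding's inequality and a union bound,
\begin{equation}\label{eq:dev}
\pi(\mathcal E_x)-\hat\pi(\mathcal E_x)<0.46\qquad\text{for all }x\in\mathcal N
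\end{equation}
holds with probability at least $1-(2n)^ke^{-R/3}\ge1-(2n)^{-8}$. Fix a sample for which it holds, and let $u$ be as in the statement.

Draw $k$ indices independently from the distribution $(|u_i|)_{i\in[n]}$, and let $x\in\mathcal N$ be the average of the corresponding vectors $\sign(u_i)e_i$. Call $D$ \emph{bad} if $g_D(x-u)\ge\delta/4$. By Hoeffding's inequality, each fixed $D$ is bad with probability at most $2\cdot5^me^{-k\delta^2/32}\le0.01$. So for some outcome $x$, the bad pools have mass at most $0.02$ under both $\pi$ and $\hat\pi$.

Since $g_{D_i}(u)=0$ for every $i$, each $D_i$ in $\mathcal E_x$ is bad. Hence $\hat\pi(\mathcal E_x)\le0.02$, and~\eqref{eq:dev} gives $\pi(\mathcal E_x)<0.48$. By~\eqref{eq:net}, every $D$ with $f_D(u)\ge\delta$ is either bad or in $\mathcal E_x$. These pools therefore have $\pi$-mass at most $\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
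Enlarging a pool preserves its margin, so some $D^*\in[n]^m$ has margin $\delta$. By Lemma~\ref{lem:far}, $D^*$ belongs to $\mathcal D$ in every round.

Membership in $\mathcal D$ is decidable in polynomial time by linear programming. Bellare, Goldreich, and Petrank~\cite{bgp} show that, with an $\NP$ oracle, a uniformly distributed witness of any $\NP$ relation can be generated in polynomial time, with constant probability of reporting failure. By repetition, all the draws in line 4 succeed with probability at least $0.9$. Lines 5 and 6 use the oracle through~\eqref{eq:test}. This proves the bound on the running time.

In each round, apply Lemma~\ref{lem:sample} with $\pi$ uniform on the current set $\mathcal D$. There are at most $n^2+1$ rounds, so its conclusion holds in all of them with probability at least $0.9$. On this event, each attack added to $U$ removes at least half of $\mathcal D$. The set $\mathcal D$ starts with $n^m$ elements and never becomes empty, so at most $m\log_2n$ attacks are added. The algorithm therefore returns a pool. That pool withstands $t$ bugs by the test in line 5, and its size is at most $mR=O(m^2\delta^{-2}\log n)$.
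\end{proof}

\end{document}
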